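# WHAT BANDING AND SPARSITY ARE WORTH: EXACT MINIMAX EFFICIENCY FOR MULTIVARIATE LONGITUDINAL DATA

Claude

*Autonomous unpublished manuscript*

*Abstract:* A precision matrix is usually estimated in order to weight the data in a regression or a discriminant rule. We find the largest fraction of the oracle efficiency that estimated weights can guarantee for Gaussian data with a Kronecker precision matrix, a known signal and no eigenvalue conditions. Suppose that n subjects give p × k matrices, that the p × p precision factor has bandwidth at most d ≥ 1, and that the other factor is arbitrary. If n → ∞, p/(nk) → γ ∈ (0, ∞) and d/(nk) → δ < 1, the minimax efficiency tends to

$$1-\delta-\{(1-\delta)^{-1/2}+(\gamma-\delta)^{-1/2}\}^{-2}.$$

One closed-form banded estimator attains this value for every signal, and no rule does better for a common mean. We then show that the value at δ = 0 is universal. It holds for every known connected graph whose number of vertices plus edges is at most $p^{4/3}/\log^3p$ or at most $p^2/(k\log p)^{70}$. It fails for some graphs with any given positive edge density.

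*Key words and phrases:* Banded precision matrix; Discriminant analysis; Gaussian graphical model; Generalized least squares; Kronecker product; Minimax efficiency.

## 1. Introduction

Multivariate longitudinal studies record several outcomes at many times, often on few subjects. Efficient regression and discriminant analysis of such data require the precision matrix, which is too large to estimate without structure. Liang, Ma and Ma (in press) model it as the Kronecker product of an adaptively banded matrix and a sparse matrix. They prove Frobenius rates under bounded eigenvalues, and assess their estimator on EEG data by plugging it into a discriminant rule. This raises the question of how well such a rule can perform when the structure is all that is assumed.

Two answers are classical. Without structure, weights computed from n vectors of dimension p retain a fraction of about 1 − p/n of the oracle efficiency (Reed, Mallett and Brennan, 1974). With a narrow band and bounded eigenvalues, the precision matrix can be estimated consistently in operator norm, and the fraction tends to one even when p is much larger than n (Bickel and Levina, 2008; Hu and Negahban, 2017). The theory for sparse Kronecker models also assumes bounded eigenvalues (Leng and Tang, 2012; Zhou, 2014). For longitudinal data this is restrictive, since it excludes a random walk and a random intercept.

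Results without eigenvalue conditions have addressed other targets. These include graph recovery (Misra, Vuffray and Lokhov, 2020), total variation with more observations than parameters (Devroye, Mehrabian and Reddad, 2020), and unstructured Kronecker factors (Franks et al., 2026; He and Cheng, 2026). For our criterion, Cheng, Chen and Song (2026) give first-order local minimax bounds. Closest in spirit are Goldberg, Papanicolaou and Shkolnik (2022) and Gurdogan and Shkolnik (2024). They show that errors in estimated factor loadings accumulate in plug-in portfolios, and they correct this by shrinkage.

We determine the minimax efficiency exactly. For bands, we obtain a two-parameter law that contains the Reed–Mallett–Brennan law as a boundary case. It shows that near-oracle performance needs a sample size of the order of the dimension, even for a first-order Markov chain. We then prove that all known connected graphs, up to nearly quadratic size, have the same minimax efficiency as the chain. These graphs need not be decomposable or have small separators, and the sample covariance may be singular.

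Section 2 gives the model and the estimators, and Section 3 the theorems. Section 4 evaluates the formulas, and Section 5 concludes. All proofs are in the Supplementary Materials that follow.

## 2. Model and Estimation

### 2.1 Model setup

Let $Y_1,\dots,Y_n$ be independent p × k matrices with $\mathrm{vec}(Y_i)\sim N(0,\Psi\otimes\Sigma)$, where Σ is p × p and both factors are positive definite. Write $\Theta=\Sigma^{-1}$ and N = nk. We impose structure on Θ only. The rows index time when Θ is banded, and variables when Θ is sparse. Throughout, ‖·‖ and ⟨·,·⟩ are the Frobenius norm and inner product.

Given a known nonzero signal $\mu\in\mathbb R^{p\times k}$, the efficiency of a weight matrix w is

$$\mathrm{Eff}(w)=\frac{\langle w,\mu\rangle^2}{\Delta^2\,\mathrm{tr}(w^T\Sigma w\Psi)}\in[0,1],\qquad \Delta^2=\mathrm{tr}(\mu^T\Theta\mu\Psi^{-1}),$$

with Eff(0) = 0. The oracle weight $\Theta\mu\Psi^{-1}$ has efficiency one. The minimax efficiency is

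$$\mathcal E(\mu)=\sup_{\hat w}\ \inf\ E\,\mathrm{Eff}(\hat w).$$

The supremum is over all data-based rules, and the infimum is over the unknown factors in the model. We call μ *regular* if $\mu=uv^T$ and $u\in\mathbb R^p$ has no zero entry. A common mean is regular.

**Remark 1.** For two equally likely classes whose known means differ by μ, the best classifier based on ⟨w, Y⟩ has error $\Phi\{-\Delta\,\mathrm{Eff}(w)^{1/2}/2\}$. In the regression model $EY_i=\beta\mu$, weights can be computed from n − 1 orthonormal contrasts of the subjects. The conditional variance of $\langle\hat w,\bar Y\rangle/\langle\hat w,\mu\rangle$ is then the oracle variance divided by Eff(ŵ).

### 2.2 Estimation

First suppose that Θ has bandwidth at most d and that Ψ = I. Put

$$S=\sum_iY_iY_i^T,\qquad m=N-d,\qquad q=p-d.$$

For a set A of rows, let $\hat\Theta_A$ be $(N-|A|-1)(S_{AA})^{-1}$, padded with zeros to size p × p. For j > d, let $A_j=\{j-d,\dots,j-1\}$ and $C_j=A_j\cup\{j\}$. The unbiased estimator of Wiesel, Eldar and Hero (2010) is

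$$\hat\Theta=\hat\Theta_{A_{d+1}}+\sum_{j>d}(\hat\Theta_{C_j}-\hat\Theta_{A_j}).$$

We shrink it toward the average of the local estimators:

$$\tilde\Theta=\theta\,\hat\Theta+\frac{1-\theta}{q}\sum_{j>d}\hat\Theta_{A_j},\qquad \theta=\frac{\sqrt m}{\sqrt m+\sqrt q}.\tag{2.1}$$

This matrix is banded and does not depend on μ. It need not be positive definite.

**Algorithm 1** (banded factor).

- *Step 1.* Compute the unrestricted Kronecker maximum likelihood estimator $\hat\Psi$ from the first k rows of ⌈√n⌉ subjects, and discard these subjects. If k = 1, set $\hat\Psi=1$. Multiply μ and the remaining $Y_i$ on the right by $\hat\Psi^{-1/2}$.
- *Step 2.* Compute (2.1) from the remaining columns. Return $\tilde\Theta\mu$, multiplied on the right by $\hat\Psi^{-1/2}$.

For a general graph we work with subspaces. If $U\subset\mathbb R^p$ is a subspace, $U^k$ denotes the matrices with columns in U. We also write U for a basis matrix.

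**Algorithm 2** (general linear structure).

- *Step 1.* Perform Step 1 of Algorithm 1.
- *Step 2.* From o(n) subjects, build a *pilot* as in Section S5 or S6. It consists of a subspace $U\subset\mathbb R^p$ and a map ν ↦ 𝒱(ν) into subspaces of $\mathbb R^{p\times k}$. All have dimension at most r, where r → ∞ and r = o(p).
- *Step 3.* From a matrix Y of N − o(N) new columns, compute $\nu=\mu-YY^TU(U^TYY^TU)^{-1}U^T\mu$.
- *Step 4.* From a matrix Y′ of $\lceil\sqrt{rp}\rceil$ new columns, minimize $\|Y'^Tw\|$ over $w\in U^k+\mathcal V(\nu)$ subject to ⟨w, μ⟩ = 1. Return $w\hat\Psi^{-1/2}$.

Different batches of columns always come from different subjects. If a step is undefined, the output is zero.

## 3. Statistical Properties

We use the following conditions.

(C1) Θ has bandwidth at most d, where 1 ≤ d < p is known.

(C2) n → ∞ and p/N → γ ∈ (0, ∞).

(C3) Θ lies in a known linear space 𝓛 of symmetric matrices of dimension at most D. Here D ≥ p, and either (i) $D\le p^{4/3}/\log^3p$ or (ii) $D\le p^2/(k\log p)^{70}$.

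Condition (C1) allows the Cholesky factor to have unknown row-specific bandwidths $d_j\le d$. Condition (C2) allows k to be fixed or to diverge. For a graph, D is the number of vertices plus edges. No condition restricts eigenvalues.

For 0 ≤ δ < 1 and γ > δ, define

$$\rho(\gamma,\delta)=1-\delta-\{(1-\delta)^{-1/2}+(\gamma-\delta)^{-1/2}\}^{-2},$$

and set ρ(δ, δ) = 1 − δ.

### 3.1 Minimax efficiency under banding

**Theorem 1.** *Assume (C1), Ψ = I known, and m = N − d ≥ 5.*

*(i) For every signal μ and every Σ in the model,*
$$E\,\mathrm{Eff}(\tilde\Theta\mu)\ge(1-4/m)^2\rho(p/N,d/N).$$

*(ii) For regular μ, $\mathcal E(\mu)/\rho(p/N,d/N)\to1$ as m → ∞, uniformly in p, d and k.*

There is no restriction on p/N here. If d = o(N) and p/N → ∞, the minimax efficiency is asymptotic to $2\sqrt{N/p}$. In the proportional regime, not knowing the other factor costs nothing.

**Theorem 2.** *Assume (C1), (C2) and d/N → δ < 1, with Ψ unknown. Algorithm 1 has expected efficiency at least ρ(γ, δ) − o(1), uniformly in μ, Σ and Ψ. For regular μ, 𝓔(μ) → ρ(γ, δ).*

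Maximum likelihood does not attain this value in general.

**Proposition 1.** *Let k = d = 1, let μ be the vector of ones, and let p/n → γ ∈ (1, ∞). The worst-case expected efficiency of the plug-in tridiagonal maximum likelihood estimator has limit superior at most*
$$1-\{(1+\gamma)/(3+\gamma)\}^2<\rho(\gamma,0).$$

### 3.2 Universality over sparse graphs

**Theorem 3.** *Assume (C2) and (C3), with Ψ unknown.*

*(i) Algorithm 2 has expected efficiency at least ρ(γ, 0) − o(1), uniformly in 𝓛, μ, Σ and Ψ.*

*(ii) If 𝓛 consists of the symmetric matrices supported on the diagonal and the edges of a connected graph, and μ is regular, then*
$$\mathcal E(\mu)\to\rho(\gamma,0)=1-\frac{\gamma}{(1+\sqrt\gamma)^2}.$$

Paths, lattices and bounded-degree expanders therefore have the same value. When k is bounded, so does every connected graph with at most $p^{2-\epsilon}$ edges, for any fixed ε > 0. Part (i) also covers linear structures that are not graphs.

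**Remark 2.** The exponent 2 in (C3)(ii) is optimal. With $x=(1-\delta)^{-1/2}$ and $y=(\gamma-\delta)^{-1/2}$,
$$\partial\rho/\partial\delta=-1+(x^3+y^3)/(x+y)^3<0.$$
By Theorem 2, for every c > 0 some band with at most $cp^2$ edges has a limit below ρ(γ, 0). We have not optimized the power of the logarithm.

**Remark 3.** Under (C3)(i), the pilot needs one convex program and linear algebra. Under (C3)(ii), it involves a high-dimensional integral, and we do not claim that it can be computed quickly.

## 4. Numerical Illustration

Table 1 evaluates the formulas of Section 3. No simulation is involved.

Table 1: Limiting worst-case efficiencies.

| γ | 0.5 | 4 | 16 | 100 |
|---|---|---|---|---|
| Minimax, δ = 0 | 0.828 | 0.556 | 0.360 | 0.174 |
| Minimax, δ = 0.5 | 0.500 | 0.237 | 0.141 | 0.064 |
| Upper bound for tridiagonal maximum likelihood | – | 0.490 | 0.199 | 0.038 |

Half of the oracle efficiency requires N ≈ 2p without structure and N ≈ 0.17p with a narrow band. The saving is a constant factor, and it disappears near full efficiency because 1 − ρ(γ, 0) ∼ γ as γ → 0. For large γ, the minimax value is about $2/\sqrt\gamma$, whereas maximum likelihood guarantees at most about 4/γ.

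## 5. Conclusions

We have found the exact value of banding and of known sparse structure for weighting Gaussian data when eigenvalues are unrestricted. For bands it depends on two ratios and is attained in closed form. For sparse connected graphs it does not depend on the graph. The least favorable matrices are nearly singular, so the results are consistent with the faster rates available under bounded eigenvalues. We have not resolved the case of an unknown graph that is not contained in a known sparse one, or the case of unknown Ψ with n fixed.

## Supplementary Materials

### S0. Tools and conventions

The letters C and c denote positive constants, which may depend on γ and δ. "With high probability" means with probability tending to one uniformly over the model. We use the following facts.

**(F1)** The singular values of an a × b standard Gaussian matrix, a ≤ b, lie within $\sqrt a+t$ of $\sqrt b$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001).

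**(F2)** Let W be an a × a standard Wishart matrix with N > a + 3 degrees of freedom. Then (von Rosen, 1988)
$$EW^{-1}=\frac{I}{N-a-1},\qquad EW^{-2}=\frac{(N-1)I}{(N-a)(N-a-1)(N-a-3)}.$$

**(F3)** The following three bounds are from Tropp (2012).

- An a × b Gaussian series $\sum g_iM_i$ has operator norm above t with probability at most $(a+b)e^{-t^2/2v}$, where $v=\max(\|\sum M_iM_i^T\|_{op},\|\sum M_i^TM_i\|_{op})$.
- For independent centered symmetric a × a matrices with $\|X_i\|_{op}\le R$ and $\|\sum EX_i^2\|_{op}\le v$, we have $P(\|\sum X_i\|_{op}\ge t)\le2a\exp\{-t^2/(2v+2Rt/3)\}$.
- For independent a × a matrices with $0\preceq X_i\preceq I$ and $\|\sum EX_i\|_{op}\le u\le t$, we have $P(\|\sum X_i\|_{op}\ge t)\le a(eu/t)^t$.

**(F4)** Consider $n_0\ge Ct^2$ matrix normal observations of size k × k, where k ≥ 2 and t ≥ 1. With suitable scaling, the maximum likelihood estimator satisfies $\|\log(\hat\Psi^{-1/2}\Psi\hat\Psi^{-1/2})\|_{op}\le Ct/\sqrt{n_0}$, except with probability $Ce^{-ct^2k}+C(c\sqrt{n_0})^{-ck}$. This is Theorem 1 of He and Cheng (2026). The earlier bound of Franks et al. (2026) would suffice for us if $n\ge\log^5k$.

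Apply (F4) with $t=n_0^{1/4}$ and condition on Step 1. With high probability, the transformed column covariance is within η = o(1) of I in operator norm, after a scalar is moved into Σ. Replacing it by I changes Eff by a factor 1 + O(η), so we compute Eff with I.

In the upper bounds we change coordinates so that Σ = I. Data and signals transform by an invertible matrix, weights by its inverse transpose, and precision matrices by congruence. Then 𝓛 becomes a space T containing I. A batch of columns becomes $Z\Lambda^{1/2}$, where Z is standard Gaussian and $\|\Lambda-I\|_{op}\le\eta$. We normalize ‖μ‖ = 1, so that for every real t,

$$\mathrm{Eff}(w)\ge1-\min(1,\|tw-\mu\|^2).\tag{S.1}$$

### S1. Proof of Theorem 1(i)

Use the Cholesky change of coordinates, so that the basis vector $e_j$ represents the innovation at time j. Let $\mu_j$ be row j of μ. Let $P_A$ project onto the weights that use only the original rows in A, and put $h_A=\hat\Theta_A\mu$. By (F2),

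$$Eh_A=P_A\mu,\qquad E\|h_A\|^2=v_{|A|}\|P_A\mu\|^2,\qquad v_a=\frac{N-1}{3}\Big(\frac1{N-a}+\frac2{N-a-3}\Big).$$

With $v=Nm/(m-4)^2$, we have $v_d\le v_{d+1}\le v$ and $v_{d+1}-v_d\le v/m$.

Let $G_j=\hat\Theta_{A_j}/(m-1)$. Block inversion gives

$$\hat\Theta_{C_j}-\hat\Theta_{A_j}=r_j(e_j-\varepsilon_j)(e_j-\varepsilon_j)^T-G_j.\tag{S.2}$$

Here $\varepsilon_j$ is the coefficient error in the regression of row j on $A_j$, and $r_j$ is m − 2 divided by its residual sum of squares. Given the earlier rows, $\varepsilon_j\sim N(0,G_j)$ and $r_j\sim(m-2)/\chi_m^2$ are independent. So (S.2) has conditional mean $e_je_j^T$.

Let $u=\hat\Theta\mu$ and $\bar a=q^{-1}\sum_{j>d}\|P_{A_j}\mu\|^2$. The summands of u that precede the jth have columns orthogonal to $e_j$. The summands are therefore orthogonal in $L^2$. For the same reason, $h_{C_j}-h_{A_j}$ is orthogonal to $h_{A_j}$. Since $\|P_{C_j}\mu\|^2=\|P_{A_j}\mu\|^2+\|\mu_j\|^2$, we obtain Eu = μ and

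$$E\|u\|^2=E\|h_{A_{d+1}}\|^2+\sum_{j>d}\big(E\|h_{C_j}\|^2-E\|h_{A_j}\|^2\big)\le v(1+q\bar a/m).$$

The sum defining $\hat\Theta$ can be started from any window:

$$\hat\Theta-\hat\Theta_{A_i}=\sum_{j\ge i}(\hat\Theta_{C_j}-\hat\Theta_{A_j})+\sum_{d<j<i}(\hat\Theta_{C_j}-\hat\Theta_{A_{j+1}}).$$

Condition (C1) is invariant under time reversal, so the second sum has the form (S.2) with backward innovations. Every innovation that appears is orthogonal to the range of $P_{A_i}$. Hence $E\langle u-h_{A_i},h_{A_i}\rangle=0$.

Now $w=\tilde\Theta\mu$ is the average over i of $h_{A_i}+\theta(u-h_{A_i})$. Convexity and the identity $\theta^2q/m=(1-\theta)^2$ give

$$E\|w\|^2\le\theta^2E\|u\|^2+(1-\theta^2)v\bar a\le v\{\theta^2+2(1-\theta)\bar a\}.$$

Also $E\langle w,\mu\rangle=\theta+(1-\theta)\bar a$. The unknown ā cancels:

$$E\|w/v-\mu\|^2\le1-(2\theta-\theta^2)/v=1-(1-4/m)^2\rho(p/N,d/N).\tag{S.3}$$

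Apply (S.1). ∎

### S2. The converse bounds and Proposition 1

Rescaling the rows preserves the graph. After this and a change of column coordinates, a regular signal has ones in its first column and zeros elsewhere. Take Ψ = I in these coordinates; if Ψ = I was given, an orthogonal change suffices. Weights on the other columns only add variance. It is thus enough to treat N independent vectors with the all-ones signal.

**A limiting model.** Let $X\in\mathbb R^{d-1}$ and $z_0,\dots,z_q$ be independent standard normal. For parameters a > 0, $x\in\mathbb R^q$ and $B\in\mathbb R^{(q+1)\times(d-1)}$, put

$$\zeta_0=z_0/a,\qquad\zeta_j=z_j-x_j\zeta_0,\qquad(y_0,\xi_1,\dots,\xi_q)^T=BX+\zeta.\tag{S.4}$$

We observe $(X,y_0,\xi)$, and the signal is the coordinate vector of $y_0$. Then $\Delta^2=a^2+\|x\|^2$.

This model is a limit of models satisfying (C1). Set $y_1=y_0$ and $y_i=y_0+X_{i-1}$ for 2 ≤ i ≤ d. Then $\xi_j=c_j^T(y_1,\dots,y_d)^T+z_j$ for some vectors $c_j$. For τ > 0, define

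$$y_{d+j}=y_j+\tau(c_j^T\tilde y_j+z_j),$$

where the ith entry of $\tilde y_j$ is that one of $y_j,\dots,y_{j+d-1}$ whose index is congruent to i modulo d. This process is Markov of order d.

Use the coordinates X, $y_0$ and $(y_{d+j}-y_j)/\tau$. They do not involve the parameters, and they map the all-ones signal to the required one. As τ → 0, the covariance in these coordinates converges to that of (S.4). The data laws converge in total variation, and Eff converges uniformly in w. By dominated convergence, 𝓔(μ) is at most the Bayes efficiency in (S.4) under any prior.

For a connected graph, take d = 1 and a rooted spanning tree. Put $y_0$ at the root, and give the jth other vertex the value $y+\tau(c_jy+z_j)$, where y is the value at its parent. The precision matrix is supported on the tree, and the limit is the same.

**The cost of B.** Give B independent N(0, λ) entries, independent of x. Let 𝐗 be the (d − 1) × N design and $\Sigma_\zeta=\mathrm{cov}(\zeta)$. The data are equivalent to 𝐗, a set of m + 1 independent copies of ζ, and

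$$\hat B=B+\Sigma_\zeta^{1/2}G(\mathbf X\mathbf X^T)^{-1/2},$$

where G is an independent standard Gaussian matrix. As λ → ∞, the joint law approaches, in total variation, one in which $\hat B$ is independent of x, 𝐗, G and the copies. We work under that law.

A weight $(w_X,v)$ has variance $v^T\Sigma_\zeta v+\|w_X+B^Tv\|^2$. Substituting for B, its efficiency is

$$\mathrm{Eff}_\zeta(v)\big/\{1+\|b+(\mathbf X\mathbf X^T)^{-1/2}g\|^2\}.$$

Here $\mathrm{Eff}_\zeta$ is the efficiency for the vector ζ, and g is standard normal and independent of (b, 𝐗, v, x). By the inequality of Anderson (1955), setting b = 0 can only increase the conditional expectation. The variable $g^T(\mathbf X\mathbf X^T)^{-1}g$ is a ratio of independent $\chi^2_{d-1}$ and $\chi^2_{m+2}$ variables. Therefore

$$\mathcal E(\mu)\le\frac{m+2}{N+1}\,\mathcal B,$$

where 𝓑 is the Bayes value of $\mathrm{Eff}_\zeta$ based on m + 1 copies.

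**The cost of x.** Take $a^2=\sqrt{m+1}/(\sqrt{m+1}+\sqrt q)$ and $x\sim N\{0,(1-a^2)I/q\}$. Write $v=(v_0,v')$, and let u be a unit vector parallel to v′. By Cauchy–Schwarz,

$$\mathrm{Eff}_\zeta(v)=\frac{v_0^2}{\{(v_0-v'^Tx)^2/a^2+\|v'\|^2\}(a^2+\|x\|^2)}\le\frac{a^2+(u^Tx)^2}{a^2+\|x\|^2}.$$

The posterior of x is $N(\bar x,\sigma^2I)$ with $\sigma^{-2}=q/(1-a^2)+\sum_i\zeta_{0i}^2$. Jensen's inequality gives $qE\sigma^2\ge(1-a^2)^2$. Since $E\|\bar x\|^2=1-a^2-qE\sigma^2$ and $\sigma^2\le1/q$,

$$a^2+E(u^Tx)^2\le1-(1-a^2)^2+1/q.$$

The lower tail of $\chi^2_q$ now gives, for q > 1,

$$\mathcal B\le\frac{1-(1-a^2)^2+1/q}{1-q^{-1/4}}+e^{-\sqrt q/4}.$$

As m → ∞, we have $a^2/\theta\to1$ uniformly, and $a^2\ge1/(2\sqrt q)$. So $\mathcal B\le\{1+o(1)\}(2\theta-\theta^2)$ when $q>\sqrt m$. When $q\le\sqrt m$, the same bound holds because θ → 1.

Hence 𝓔(μ) ≤ {1 + o(1)}ρ(p/N, d/N). This proves Theorem 1(ii) and the upper bounds on 𝓔(μ) in Theorems 2 and 3. ∎

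**Proof of Proposition 1.** Take d = 1 and a fixed x with $\|x\|^2=1-a^2$, and let τ → 0. In innovation coordinates the signal is (a, x), and the estimator converges to

$$r_0e_0e_0^T+\sum_{j\ge1}r_j(e_j-\epsilon_je_0)(e_j-\epsilon_je_0)^T.$$

Here $\max_j|r_j-1|\to0$ in probability, and the $\epsilon_j$ are conditionally independent $N(0,1/\sum_iz_{0i}^2)$. Thus $\|\epsilon\|^2\to\gamma$ and $\epsilon^Tx\to0$. The weight is $\{a(1+\gamma),\,x-a\epsilon\}+o_P(1)$, and its efficiency tends to

$$(1+\gamma a^2)^2/\{1+\gamma(3+\gamma)a^2\}.$$

Choose $a^2=(1+\gamma)/\{\gamma(3+\gamma)\}$. The strict inequality in the proposition is equivalent to $1+\gamma>2\sqrt\gamma$. ∎

### S3. Proof of Theorem 2

Step 1 discards o(N) columns. Mark with a circle the quantities computed from Z in place of $Z\Lambda^{1/2}$. By (S.1) and (S.3), it suffices to show that $\|(\tilde\Theta-\tilde\Theta^\circ)\mu\|=o_P(1)$.

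Let $z_j^T$ be row j of Z. Let $X_j$ be the d × N standard Gaussian matrix that represents $P_{A_j}Z$ in an orthonormal basis. In that basis,

$$G_j=(X_j\Lambda X_j^T)^{-1},\qquad\varepsilon_j=G_jX_j\Lambda z_j.$$

Let $\Omega_j$ be the event that the singular values of $X_j$ lie in $[c\sqrt N,C\sqrt N]$. It depends only on earlier rows. Because δ < 1, (F1) shows that all the $\Omega_j$ hold with high probability.

On $\Omega_j$ we have $\|G_j-G_j^\circ\|_{op}\le C\eta/N$. The linear maps taking $z_j$ to $\varepsilon_j$ and to $\varepsilon_j-\varepsilon_j^\circ$ have norms at most $C/\sqrt N$ and $C\eta/\sqrt N$. Also $|r_j/r_j^\circ-1|\le2\eta$, and $r_j^\circ$ has bounded conditional moments of each fixed order for large N.

The coefficients of the $G_j$ in $\tilde\Theta$ have absolute sum O(N), so these terms contribute O(η). It remains to bound the sum of

$$R_j=1_{\Omega_j}\{r_j(e_j-\varepsilon_j)(e_j-\varepsilon_j)^T-r_j^\circ(e_j-\varepsilon_j^\circ)(e_j-\varepsilon_j^\circ)^T\}\mu.$$

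Hölder's inequality gives $E\|R_j\|^2\le C\eta^2(\|\mu_j\|^2+1/N)$. The martingale part of $\sum R_j$ is therefore $O_P(\eta)$.

In the conditional mean of $R_j$, the cross terms vanish, because $r_j$ is even and $\varepsilon_j$ is odd in $z_j$. What remains is $c_je_j\mu_j$ with $|c_j|\le C\eta$, plus

$$1_{\Omega_j}E(r_j\varepsilon_j\varepsilon_j^T-r_j^\circ\varepsilon_j^\circ\varepsilon_j^{\circ T}\mid\text{earlier rows})\,\mu.$$

The terms $c_je_j\mu_j$ are mutually orthogonal. The matrix in the display has operator norm at most Cη/N, again by Hölder's inequality. So the conditional means sum to O(η). ∎

### S4. Reduction of Theorem 3 to a pilot

The matrix ν in Step 3 satisfies $U^T\nu=0$. Call a pilot *accurate* if

$$\mathrm{dist}\{\nu,\ U^k+\mathcal V(\nu)\}=o_P(1)\|\nu\|.\tag{S.5}$$

**Lemma 1.** *With an accurate pilot, Algorithm 2 has efficiency at least $\rho(\gamma,0)-o_P(1)$.*

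*Proof.* Take U orthonormal, and put $P=I-UU^T$ and $a=\|U^T\mu\|$. Then

$$\nu=P\mu-PYC_0,\qquad C_0=Y^TU(U^TYY^TU)^{-1}U^T\mu.$$

By (F1), $N\|C_0\|^2=a^2+o_P(1)$. Since PY is independent of $U^TY$, Chebyshev's inequality gives $\|PYC_0\|^2=\gamma a^2+o_P(1)$ and $\langle PYC_0,\mu\rangle=o_P(1)$. For $\theta=1/(1+\sqrt\gamma)$, it follows that

$$\|P\mu-\theta\nu\|^2=(1-\theta)^2(1-a^2)+\theta^2\gamma a^2+o_P(1)=1-\rho(\gamma,0)+o_P(1).$$

By (S.5) and (S.1), the space $\mathcal W=U^k+\mathcal V(\nu)$ contains a weight with the required efficiency.

Let Step 4 use s columns, so that r/s → 0. It suffices to prove that $\|Z^Tw\|^2=s\{1+o_P(1)\}\|w\|^2$ uniformly on 𝒲. Write $w=w_1+w_2$ with $w_1\in U^k$ and $w_2\in P\mathcal V(\nu)$. For $w_1$, use (F1). For $w_2$, use Bernstein's inequality and a net of size $9^r$.

For the cross term, let Π project onto the row space of $U^TZ$, which is independent of PZ. For a fixed unit $w_2$, the variable $\|\Pi Z^Tw_2\|$ is 1-Lipschitz in PZ and has mean at most $\sqrt r$. Gaussian concentration and the same net bound its supremum by $C\sqrt r$. The cross term is thus $O_P(\sqrt{rs})\|w\|^2$. ∎

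Both pilots use the next three lemmas. In them, Z is a p × s standard Gaussian matrix, p is large, and

$$s\le p\le D,\qquad D\log^2p=o(s^6/p^4).\tag{S.6}$$

In particular, $s\ge p^{5/6}$ and $D\le p^2$. Put $g=13\sqrt{p/s}$.

**Lemma 2.** *Let O be a fixed subspace of dimension at most s/4. With high probability, every x with $Z^Tx=0$ satisfies $\|x\|\le g\|P_{O^\perp}x\|$.*

*Proof.* By (F1),
$$(\sqrt s/4)\|P_Ox\|\le\|Z^TP_Ox\|=\|Z^TP_{O^\perp}x\|\le3\sqrt p\,\|P_{O^\perp}x\|.\qquad∎$$

This is the argument behind randomized range finding (Halko, Martinsson and Tropp, 2011).

**Lemma 3.** *With probability at least $1-p^{-20}$, all K ∈ T satisfy $\|KZ\|^2\ge c\,s^3p^{-2}\|K\|^2$.*

*Proof.* Let $\{E_b\}$ be an orthonormal basis of T and $Q=\sum E_b^2$, so that tr Q ≤ D. Let W hold the top ⌊s/4⌋ eigenvectors of Q, and let $P=I-WW^T$. Then $PQP\preceq(5D/s)I$.

For a standard normal z, the map K ↦ PKPz is a Gaussian series with variance parameter at most 5D/s. By (F3), its squared norm is at most $R=C(D/s)\log p$, except with probability $p^{-100}$. Truncating at this level changes its second moment by at most $p^{-50}$.

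Restrict Z to the orthogonal complement of the row space of $W^TZ$. This leaves at least s/2 independent standard normal columns in the range of P. Apply matrix Bernstein to the truncated quadratic forms $\|PKPz_i\|^2$, each of which has variance at most R. For all unit K ∈ T, with $t=\|KZ\|/\sqrt s$, we get

$$\|PKP\|\le2t+\epsilon,\qquad\epsilon=C(D\log^2p/s^2)^{1/4}.$$

By (F1), $W^TZ$ has singular values at least $\sqrt s/4$, and $\|Z\|_{op}\le3\sqrt p$. Expanding PKZ and $W^TKZ$ in blocks and using the symmetry of K gives

$$\|PKW\|\le4t+g\|PKP\|,\qquad\|W^TKW\|\le4t+g\|PKW\|.$$

Thus $1\le Cg^2(t+\epsilon)$. By (S.6), $g^2\epsilon\to0$, so $t\ge c/g^2$. ∎

**Lemma 4.** *Let $S=Z\Lambda Z^T/s$, where tr Λ = s and $\|\Lambda-I\|_{op}\le1/2$. Put $F=30D\log p/s$. With high probability, the maximizer M of log det A − tr(AS) over positive definite A ∈ T exists and satisfies*

$$p^{-2}I\preceq M\preceq p^2I,\qquad\|M^{-1}-I\|\le CF.$$

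*Moreover, M has at most 6F eigenvalues above 2.*

*Proof.* For nonzero positive semidefinite A ∈ T, Lemma 3 gives
$$\mathrm{tr}(AS)\ge\mathrm{tr}(A^2S)/\|A\|\ge c(s/p)^2\|A\|.$$
So M exists. Differentiating in the directions M and I gives tr(MS) = p and $\mathrm{tr}\,M^{-1}=\mathrm{tr}\,S$. With high probability tr S ≤ 2p, and the first bound follows.

Let $\phi(A)=\log\det A-\mathrm{tr}\{(A-I)S\}$. If A and Λ have eigenvalues $\lambda_j$ and $a_i$, Bernoulli's inequality gives

$$Ee^{s\phi(A)/4}=\prod_{i,j}\lambda_j^{a_i/4}\{1+a_i(\lambda_j-1)/2\}^{-1/2}\le1.$$

The set $\{A\in T:p^{-2}I\preceq A\preceq p^2I\}$ has a $p^{-3}$-net of size at most $p^{6D}$, and φ is $p^3$-Lipschitz on this set. A union bound gives φ(M) ≤ F. By the two trace identities,

$$\phi(M)=\sum_j(t_j-1-\log t_j),$$

where the $t_j$ are the eigenvalues of $M^{-1}$. A summand f satisfies $(t_j-1)^2\le C(f+f^2)$, and it exceeds 1/6 if $t_j<1/2$. ∎

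**Choosing U.** Each pilot will produce a subspace $X_0$ of codimension o(p) and a matrix M that is positive definite on $X_0$. Choose B with range $X_0$ and $B^TMB=I$. Let $\{E'_b\}$ be an orthonormal basis of $T'=\{B^TAB:A\in T\}$.

Let $X_1$ be the image under B of the eigenspaces of $\sum E_b'^2$ with eigenvalues at most D/s. It has codimension at most s in $X_0$. Set $U=X_1^\perp$. This construction can be carried out in the original coordinates. The matrix ν then has the form Bα, with

$$\sum_b\|E'_b\alpha\|^2\le(D/s)\|\alpha\|^2.\tag{S.7}$$

Suppose also that $x^TMx\le2g\|x\|^2$ on $X_0$. Then $B^TB\succeq I/(2g)$. Since $X_0^\perp\subset U$, for every w,

$$\|\alpha\|^2\le2g\|\nu\|^2,\qquad\mathrm{dist}(\nu-w,U^k)^2\le2g\|B^T(\nu-w)\|^2.\tag{S.8}$$

### S5. Proof of Theorem 3(i) under (C3)(i)

Take s = ⌈p/log p⌉, so that (S.6) holds. Compute M as in Lemma 4 from one batch. We may assume tr Λ = s, because rescaling Σ by 1 + o(1) does not affect (S.5).

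With a second batch Y, let $X_0=\{x:Y^TMx=0\}$. Apply Lemma 2 to Mx, with O spanned by the eigenvectors of M whose eigenvalues exceed 2. This gives ‖Mx‖ ≤ 2g‖x‖ on $X_0$. Choose U as above.

Consider the map H ↦ Hα on T′. Let 𝒱′ be spanned by α and the top s left singular vectors of this map, and set 𝒱(ν) = MB𝒱′. By (S.7), the remaining singular values are at most $\sqrt D\|\alpha\|/s$.

The matrix $B^TB-I=B^T(I-M)B$ belongs to T′. It is a compression of $M^{-1}-I$, so its norm is at most CF. Hence some v ∈ 𝒱′ satisfies

$$\|B^T(\nu-MBv)\|=\|B^TB\alpha-v\|\le CF\sqrt D\,\|\alpha\|/s.$$

By (S.8), the relative distance in (S.5) is at most

$$CgF\sqrt D/s\le CD^{3/2}p^{-2}\log^{7/2}p\le C/\log p.$$

Lemma 1 completes the proof. ∎

### S6. Proof of Theorem 3(i) under (C3)(ii)

The Frobenius bound of Lemma 4 is too weak at this density. We use it only to start a nearly unbiased estimator whose variance is small in every direction.

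Put

$$\ell=k\log p,\qquad s=\lceil p/\ell^3\rceil,\qquad L=2\lceil\log p\rceil.$$

Use L + 4 batches of s subjects, and keep only the first column of each subject. This uses o(n) subjects, and (S.6) holds. The retained columns are independent, so we may take Λ = I. From the first batch, compute the estimator of Lemma 4 and call it $M_0$. Condition on it, with $p^{-2}I\preceq M_0\preceq p^2I$.

**Lemma 5.** *From $M_0$ and one new batch, one can construct an estimator whose law is within $p^{-3/2}$ in total variation of that of I + H. Here H ∈ T has mean zero and*

$$E\langle H,A\rangle^2\le\kappa\|A\|^2/p\quad\text{for every matrix }A,\qquad\kappa=C\ell^{18}.\tag{S.9}$$

*Proof.* We use the score identity for a natural parameter (Hudson, 1978) after smoothing, and bound the score by Gaussian integration by parts (Nualart, 2006).

*Construction.* Take a basis $\{A_b\}$ of T that is orthonormal for the inner product $\mathrm{tr}(AM_0^{-1}A'M_0^{-1})$. Let β and β⁰ be the coordinates of the true precision matrix and of $M_0$. Put $t_b=\frac12\sum_iy_i^TA_by_i$, where the $y_i$ are the columns of the batch. Add independent $N(0,\sigma^2I)$ noise to t, with $\sigma=p^{-4}$, and call the result $\tilde t$. Let $f_\beta$ be its density. The estimator is

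$$\hat\beta=\beta^0+\nabla\log f_{\beta^0}(\tilde t),$$

which does not use the truth.

Let h = β − β⁰. The law of t under β⁰ is its law under β, tilted by $e^{h^Tt}$. Completing the square gives $f_{\beta^0}(x)\propto e^{h^Tx}f_\beta(x+\sigma^2h)$. Hence

$$\hat\beta=\beta+\nabla\log f_\beta(\tilde t+\sigma^2h).$$

Removing the shift costs at most $\sigma\|h\|=\sigma\|M_0^{-1}-I\|\le p^{-3/2}$ in total variation.

After this removal, the error is $H=\sum_b\partial_b\log f_\beta(\tilde t)A_b$. It is the score of the T-valued variable $W=\frac12P_T(ZZ^T)+\zeta$, where $P_T$ is the orthogonal projection onto T. The noise ζ is an independent centered Gaussian element of T with covariance $\mathcal C\succeq p^{-12}\mathrm{Id}$. In particular, EH = 0.

*Variance.* It suffices to treat a unit A ∈ T. Define 𝒳K = KZ on T, so that $\mathcal X^*V=P_T(VZ^T)$. Let $\Gamma=\mathcal X^*\mathcal X$ and $\lambda=p^{-6}$, and put

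$$K=(\Gamma+\lambda)^{-1}A,\qquad V=KZ,\qquad\omega=\lambda_{\min}(\Gamma)+\lambda.$$

Moving Z in the direction V and ζ in the direction λK moves W in the direction ΓK + λK = A. Integration by parts therefore gives

$$\langle H,A\rangle=-E\{\langle Z,V\rangle-\mathrm{div}\,V+\lambda\langle K,\mathcal C^{-1}\zeta\rangle\mid W\}.$$

The field V is smooth and bounded, with bounded derivative V′. The Gaussian divergence inequality states that
$$E(\langle Z,V\rangle-\mathrm{div}\,V)^2\le E\|V\|^2+E\|V'\|_{HS}^2.$$
Differentiating in a direction J gives

$$V'[J]=\{\mathrm{Id}-\mathcal X(\Gamma+\lambda)^{-1}\mathcal X^*\}(KJ)-\mathcal X(\Gamma+\lambda)^{-1}P_T(VJ^T).$$

The operator in braces is a contraction. Also ‖K‖ ≤ 1/ω, while $\|V\|^2$ and $\|\mathcal X(\Gamma+\lambda)^{-1}\|_{op}^2$ are at most 1/ω. So $\|V'\|_{HS}^2\le2(s+p)/\omega^2$.

Given Z, the term involving ζ is centered and has variance at most $\omega^{-2}$. Altogether,

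$$E\langle H,A\rangle^2\le E(\omega^{-1}+5p\,\omega^{-2}).$$

By Lemma 3, $\omega\ge cp/\ell^9$ except with probability $p^{-20}$. Always $\omega\ge p^{-6}$. This proves (S.9). ∎

Construct independent copies $\hat\Theta_0,\dots,\hat\Theta_{L+1}$. By coupling, we may assume that $\hat\Theta_l=I+H_l$ as in Lemma 5. For a fixed vector x and a fixed projection P, (S.9) gives

$$E\|PH_lx\|^2\le\kappa\,\mathrm{rank}(P)\|x\|^2/p.\tag{S.10}$$

It also gives $E\|H_l\|^2\le\kappa D/p$. So with high probability,
$$\sum_{l\le L}\|H_l\|^2\le F_*:=\kappa\ell^2D/p\le Cp\,\ell^{-50}.$$

**The copies have no common near-null vector.** We claim that, with high probability,

$$\max_{0\le l\le L}\|\hat\Theta_lx\|\ge\|x\|/\kappa_1\quad\text{for all }x,\qquad\kappa_1=C\sqrt\kappa.\tag{S.11}$$

Let O be spanned by the eigenvectors of $H_0$ with eigenvalues above 1/2 in absolute value. Then $\dim O\le4F_*$. For 1 ≤ l ≤ L, consider the quadratic form

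$$16\|P_OH_lv\|^2+\|H_lv\|^2/(200\kappa),\qquad v\in O.$$

By (S.10), its mean given $H_0$ is at most $\|v\|^2/100$. Let $\Pi_l$ project onto its eigenspaces with eigenvalues above one. Then $E(\Pi_l\mid H_0)\preceq I/100$. The third bound in (F3) gives $\sum_l\Pi_l\preceq(L/2)I$ with high probability.

Write x = o + y with o ∈ O and y ⊥ O. We have $\|\hat\Theta_0x\|\ge\|y\|/2$. If o ≠ 0, choose l with $\|\Pi_lo\|^2\le\|o\|^2/2$, and let v be the unit vector along $o-\Pi_lo$. The lth form is at most one at v, so

$$v^T\hat\Theta_lx\ge(2^{-1/2}-1/4)\|o\|-\sqrt{200\kappa}\,\|y\|.$$

These two inequalities imply (S.11).

**A metric comparable to the true one.** Let M be the positive part of $\hat\Theta_0$, computed in the original coordinates. By Sylvester's law of inertia, $M-\hat\Theta_0$ has rank at most $F_*$. Put $\epsilon=1/(4g\kappa_1)$, so that $\epsilon^{-2}\le C\ell^{21}$.

Let $O_*$ be spanned by the range of $M-\hat\Theta_0$ and by the eigenvectors of $H_0,\dots,H_L$ with eigenvalues above ε in absolute value. Its dimension is at most $2F_*/\epsilon^2\le s/4$. If $P_*$ projects onto $O_*^\perp$, then $\|P_*H_l\|_{op}\le\epsilon$ for l ≤ L, and $P_*M=P_*\hat\Theta_0$.

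With the last batch Y, define the observable subspace

$$X_0=\{x:\ Y^TMx=0\ \text{ and }\ Y^T\hat\Theta_lx=0\text{ for }0\le l\le L\}.$$

Its codimension is at most (L + 2)s = o(p). For $x\in X_0$, Lemma 2 applied to $O_*$ gives

$$\|Mx\|\le2g\|x\|,\qquad\|\hat\Theta_lx\|\le g(\|P_*x\|+\epsilon\|x\|).$$

Together with (S.11), the second bound shows that $y=P_*x$ satisfies ‖y‖ ≥ 3ε‖x‖. Hence $y^TMx\ge\frac23\|y\|^2$ and $y^TMy\le2\|y\|^2$. Since M is positive semidefinite, $(y^TMx)^2\le(y^TMy)(x^TMx)$. It follows that

$$2\epsilon^2\|x\|^2\le x^TMx\le2g\|x\|^2,\qquad x\in X_0.\tag{S.12}$$

**The pilot.** Choose B and U as in Section S4, and let 𝒱(ν) be the span of $\hat\Theta_{L+1}\nu$. The error $H=H_{L+1}$ is independent of B, U and ν.

By (S.12), $\|B^TB\|_{op}\le\epsilon^{-2}$. By (S.9), the coordinates of $B^THB$ in the basis $\{E'_b\}$ have covariance at most $\kappa\epsilon^{-4}I/p$. Now (S.7) and (S.8) give, conditionally on everything except H,

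$$E\,\mathrm{dist}(\nu-\hat\Theta_{L+1}\nu,\,U^k)^2\le\frac{4g^2\kappa D}{\epsilon^4ps}\|\nu\|^2\le\frac{C\ell^{66}D}{p^2}\|\nu\|^2=o(1)\|\nu\|^2.$$

The pilot is accurate, and Lemma 1 proves part (i). Part (ii) follows from part (i) and Section S2. ∎

## References

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proceedings of the American Mathematical Society 6*, 170–176.

Bickel, P. J. and E. Levina (2008). Regularized estimation of large covariance matrices. *The Annals of Statistics 36*, 199–227.

Cheng, Z., S. Chen, and D. Song (2026). Fundamental limits of adaptive beamforming under finite training. arXiv:2609.06136.

Davidson, K. R. and S. J. Szarek (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Volume 1, 317–366.

Devroye, L., A. Mehrabian, and T. Reddad (2020). The minimax learning rates of normal and Ising undirected graphical models. *Electronic Journal of Statistics 14*, 2338–2361.

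Franks, C., R. Oliveira, A. Ramachandran, and M. Walter (2026). Near optimal sample complexity for matrix and tensor normal models via geodesic convexity. *The Annals of Statistics 54*, 93–119.

Goldberg, L. R., A. Papanicolaou, and A. Shkolnik (2022). The dispersion bias. *SIAM Journal on Financial Mathematics 13*, 521–550.

Gurdogan, H. and A. Shkolnik (2024). The quadratic optimization bias of large covariance matrices. arXiv:2410.03053.

Halko, N., P.-G. Martinsson, and J. A. Tropp (2011). Finding structure with randomness. *SIAM Review 53*, 217–288.

He, H. and G. Cheng (2026). Tensor-normal maximum likelihood estimation at the operator-norm sample threshold. arXiv:2608.10488.

Hu, A. and S. Negahban (2017). Minimax estimation of bandable precision matrices. arXiv:1710.07006.

Hudson, H. M. (1978). A natural identity for exponential families with applications in multiparameter estimation. *The Annals of Statistics 6*, 473–484.

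Leng, C. and C. Y. Tang (2012). Sparse matrix graphical models. *Journal of the American Statistical Association 107*, 1187–1200.

Liang, C., W. Ma, and Y. Ma (in press). Adaptive block banding precision matrix estimation for multivariate longitudinal data. *Statistica Sinica*. doi:10.5705/ss.202023.0131.

Misra, S., M. Vuffray, and A. Y. Lokhov (2020). Information theoretic optimal learning of Gaussian graphical models. *Conference on Learning Theory*. arXiv:1703.04886.

Nualart, D. (2006). *The Malliavin Calculus and Related Topics* (2nd ed.). Springer.

Reed, I. S., J. D. Mallett, and L. E. Brennan (1974). Rapid convergence rate in adaptive arrays. *IEEE Transactions on Aerospace and Electronic Systems 10*, 853–863.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics 12*, 389–434.

von Rosen, D. (1988). Moments for the inverted Wishart distribution. *Scandinavian Journal of Statistics 15*, 97–109.

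Wiesel, A., Y. C. Eldar, and A. O. Hero (2010). Covariance estimation in decomposable Gaussian graphical models. *IEEE Transactions on Signal Processing 58*, 1482–1492.

Zhou, S. (2014). Gemini: Graph estimation with matrix variate normal instances. *The Annals of Statistics 42*, 532–562.
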